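\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{palatino,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\lb}{\lbrace\!\!\lbrace}
\newcommand{\rb}{\rbrace\!\!\rbrace}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xx}{\bar{x}}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\td}{td}

\title{Counting Substructures with Recursive Pooling:\\
Nearly Optimal Radii for Every Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive Neighborhood Pooling Graph Neural Networks (RNP-GNNs) can count any
given substructure, but their cost grows exponentially with the radii of the
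pooled neighborhoods. The known guarantee, due to Tahmasebi, Lim and Jegelka,
is a sufficient condition that asks for radii as large as $(k-1,k-2,\ldots,1)$
for a pattern on $k$ vertices. We determine how large the radii have to be.
First, we prove the counting theorem under a strictly weaker hypothesis.
Second, for the induced count of every pattern, we find the required radius at
every level of the recursion up to a factor $O(\log k)$. We do the same for the
non-induced count of every unattributed pattern. Third, for counting all
patterns on $k$ vertices, we find the optimal radii up to an absolute constant:
level $i$ needs radius $\Theta\big(\log(i+1)/\log\frac{k}{k-i}\big)$. On
$n$-vertex graphs of maximum degree $\Delta$, this lowers the number of updates
from $n\Delta^{\Theta(k^2)}$ to $n\Delta^{\Theta(k\log^2k)}$, which is optimal
for the architecture.
\end{abstract}

\section{Introduction}

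Many quantities that one wants to learn from a graph depend on how often small
patterns occur in it. Message passing Graph Neural Networks (GNNs) are poorly
suited to such tasks. They separate no more graphs than color refinement
\cite{xu,morris}, and they cannot count induced copies of any connected pattern
with three or more vertices \cite{chen}.

Tahmasebi, Lim and Jegelka \cite{tlj} showed that recursion alone removes this
obstacle. Their RNP-GNN takes the neighborhood of radius $r_1$ around each
node, deletes the node, and calls itself on what remains with radii
$r_2,\ldots,r_\tau$. Their main theorem says that this network counts a
connected pattern $H$ on $k=\tau+1$ vertices whenever $(r_1,\ldots,r_\tau)$ is a
\emph{covering sequence} of $H$. This means that the vertices of $H$ can be
deleted one at a time so that the $i$th of them reaches all the remaining ones
within $r_i$ steps. For a path, the condition forces $r_i\ge k-i$. To our
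knowledge it is still the best guarantee for the architecture.

The radii enter the cost of the network as exponents, so it matters whether
they need to be this large. We show that they do not, and we identify the
quantity that governs them. Split $H$ into a sequence of layers so that no edge
skips a layer, and let $\Lambda_H(i)$ be the largest possible number of layers
when each must have at least $i$ vertices. For the induced count of any $H$,
we prove that, with $i$ ranging over $1,\ldots,k-1$,
\[
r_i\ge \tfrac13\Lambda_H(i)\ \text{ is necessary},\qquad
r_i\ge c_0\,\Lambda_H(i)\log k\ \text{ is sufficient},
\]
where $c_0$ is an absolute constant. Since $\Lambda_H(i)\le k/i$, the radii can
always decay almost harmonically. The architecture itself is unchanged.

Our results are the following.
\begin{itemize}[leftmargin=12pt,itemsep=0pt]
\item We replace covering sequences by \emph{covering forests}, which gives a
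strict extension of the main theorem of \cite{tlj} (Theorem~\ref{th:forest}).
\item We determine the radii needed for a given pattern up to a logarithmic
factor, and those needed for all patterns of a given size up to a constant
factor (Theorems~\ref{th:pattern}--\ref{th:lower}). In each case a single
sequence is nearly optimal at all levels at once.
\item We characterize exactly the pairs $(r_1,\tau)$ with which a connected
pattern can be counted (Theorem~\ref{th:exact}), and we find the optimal order
of the exponent in the cost on graphs of bounded degree
(Corollary~\ref{cor:cost}).
\end{itemize}

\section{Background}

\paragraph{Graphs.}
Graphs are finite and simple. Each vertex $v$ has an attribute $X_v$ from a
fixed countable set, which may be a singleton. A graph is \emph{unattributed} if
all its attributes are equal. Homomorphisms and isomorphisms preserve
attributes. We write $F[U]$ for an induced subgraph, $d_F$ for the distance in
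$F$ (infinite between components), and $\ecc_F(u)=\max_v d_F(u,v)$. The radius
of a connected graph is its least eccentricity, and a vertex attaining it is a
\emph{center}. Logarithms are natural unless a base is shown.

An \emph{extension} of $H$ is obtained by adding zero or more edges. A partition
$\mathcal P$ of $V(H)$ is \emph{valid} if each class is an independent set with a
single attribute. Merging each class into one vertex gives the \emph{quotient}
$H/\mathcal P$. It is \emph{proper} if it has fewer vertices than $H$.

\paragraph{Count functions.}
Let $C(G;H)$ and $\bar C(G;H)$ be the numbers of induced and of not necessarily
induced subgraphs of $G$ isomorphic to $H$. Let $\hom$, $\inj$ and $\aut$ count
homomorphisms, injective homomorphisms and automorphisms. Then
$\inj(H,G)=\aut(H)\bar C(G;H)$, and M\"obius inversion gives \cite{lovasz,cdm}
\begin{align}
\aut(H)\,C(G;H)&=\sum_{F\text{ extension of }H}(-1)^{|E(F)|-|E(H)|}\inj(F,G),
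\label{eq:ind}\\
\inj(H,G)&=\sum_{\mathcal P\text{ valid}}(-1)^{|V(H)|-|\mathcal P|}
\Big(\prod_{B\in\mathcal P}(|B|-1)!\Big)\hom(H/\mathcal P,G).\label{eq:inj}
\end{align}
The functions $\hom(F,\cdot)$, for pairwise non-isomorphic $F$, are linearly
independent. Indeed, the matrix $\inj(F,G)$ is triangular with nonzero diagonal
when graphs are ordered by their numbers of vertices and then edges, and
\eqref{eq:inj} is a unitriangular change of basis. The \emph{support} of a finite
combination $\sum_F a_F\hom(F,\cdot)$ is the set of $F$ with $a_F\ne0$.
Isomorphic extensions have equal signs in \eqref{eq:ind}, as do isomorphic
quotients in \eqref{eq:inj}. Hence the support of $C(\cdot;H)$ contains every
extension of $H$, and the support of $\bar C(\cdot;H)$ contains every quotient.

\section{Other Related Works}

\textbf{Counting power.}
Grohe \cite{grohe} matched the quantifier rank of counting logic with
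homomorphism counts from graphs of bounded treedepth. Fluck, Seppelt and
Spitzer \cite{fss} showed that no other homomorphism counts are determined.
The countable patterns are also known for the Weisfeiler--Leman hierarchy
\cite{neuen,lb} and for several subgraph and local GNNs \cite{zhang}. Models
restricted to balls of a fixed radius are studied in \cite{roy,stc}. These
results do not give the radii of an RNP-GNN, for two reasons. The network
tests distances, which gives it information beyond its recursion depth. It also
deletes vertices, which can lengthen the distances seen by later levels.

\medskip\noindent
\textbf{Techniques.}
Theorem~\ref{th:forest} combines the recursion of \cite{tlj} with homomorphisms
that are injective along the branches of a forest, which appear in
\cite{grohe}. Our bounds on the radii use ball growing, which goes back to
Awerbuch \cite{awerbuch}, and the metric Ramsey theorem of Mendel and Naor
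\cite{mn}. Lemma~\ref{lem:structure} is a finite analog of an argument of
Keleti, M\'ath\'e and Zindulka \cite{kmz}, who construct Lipschitz maps from a
Frostman measure on an ordered ultrametric subset. The lower bounds start from
the Cai--F\"urer--Immerman graphs \cite{cfi} in the form of Roberson
\cite{roberson}. They use pursuit games as in \cite{neuen,fss}, and graph
products to isolate one homomorphism count as in \cite{cdm,seppelt}. The idea of
finding expanders among the quotients of a graph with a large matching is from
\cite{cdm}.

\section{Recursive Neighborhood Pooling}

We describe the network of \cite{tlj} by the information that it computes. Fix
a sequence $\rr=(r_1,\ldots,r_\tau)$ of positive integers with $\tau\ge1$, and put
$r_i=0$ for $i>\tau$.

Each recursive call on an input $G$ is indexed by an \emph{admissible} tuple
$\xx$ of vertices and works on a set $W_G(\xx)$. The empty tuple is admissible,
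and $W_G()=V(G)$. If $\xx=(x_1,\ldots,x_{i-1})$ is admissible and $x\in W_G(\xx)$,
then $(\xx,x)$ is admissible and
\[
W_G(\xx,x)=\big\{y\in W_G(\xx)\setminus\{x\}:\ d_{G[W_G(\xx)]}(x,y)\le r_i\big\}.
\]
As in the pseudocode of \cite{tlj}, distances are measured in the graph passed
to the current call. The \emph{label} $\lambda_{\xx}(x)$ records the attribute of
$x$ and the set of indices $j$ for which $x$ is adjacent to $x_j$. Define
\[
\chi_G(\xx)=\lb\,(\lambda_{\xx}(x),\chi_G(\xx,x)):x\in W_G(\xx)\,\rb,
\qquad \chi_G=\chi_G().
\]
The recursion ends because $W_G$ is empty on tuples of length $\tau+1$.

The output of any RNP-GNN with recursion parameters $\rr$ is a function of
$\chi_G$. With injective aggregation and readout, the output also determines
$\chi_G$. We therefore say that $\rr$ \emph{counts} a graph function $p$ if
$\chi_G=\chi_{G'}$ implies $p(G)=p(G')$. This is the notion of counting in
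\cite[Theorem~1]{tlj}. One injective network counts all such functions at once.

\section{Expressive Power with Small Radii}

This section contains the positive results. All proofs are in the appendices.

\subsection{Counting (Induced) Substructures}

A covering sequence has to keep the pattern connected while deleting it. Our
first step is to let the pattern fall apart.

An \emph{elimination forest} of $F$ is built by choosing a root in each component,
deleting it, and attaching below it an elimination forest of the rest of that
component. Roots have \emph{level} $1$, their children have level $2$, and so on.
A vertex $u$ and its descendants induce a connected graph $F_u$, and every edge
of $F$ joins a vertex to one of its ancestors. The \emph{treedepth} $\td(F)$ is the
least number of levels of such a forest.

\begin{definition}
An elimination forest of $F$ is an \emph{$\rr$-covering forest} if
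$\ecc_{F_u}(u)\le r_i$ for all $i$ and all vertices $u$ of level $i$. By induction
on the number of vertices, call $F$ \emph{$\rr$-coverable} if it has an
$\rr$-covering forest such that every proper quotient that merges no vertex with
one of its ancestors is $\rr$-coverable.
\end{definition}

In particular, $F$ is $\rr$-coverable if all its quotients have $\rr$-covering
forests.

\begin{theorem}\label{th:forest}
If $H$ is $\rr$-coverable, then $\rr$ counts $\bar C(\cdot;H)$. If every extension
of $H$ is $\rr$-coverable, then $\rr$ counts $C(\cdot;H)$.
\end{theorem}

A covering sequence is the case in which the forest is a single branch. There
is then no quotient to check, and the same branch serves every extension. So
Theorem~\ref{th:forest} contains \cite[Theorem~1]{tlj}. It also applies to
disconnected patterns and to patterns with more than $\tau+1$ vertices. For
example, $(2,1)$ counts non-induced copies of $K_{2,t}$ for all $t$, whereas a
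covering sequence for $K_{2,t}$ has length $t+1$.

The main work is to find covering forests with small radii, not just for $H$
but for all the graphs derived from it. The following parameters measure what
is possible.

\begin{definition}
A \emph{layering} of $H$ is an ordered partition $(V_1,\ldots,V_L)$ of $V(H)$ such
that each edge lies inside a layer or joins consecutive layers. Let
$\Lambda_H(i)$ be the largest $L$ for which some layering has at least $i$
vertices in each layer. Let $\bar\Lambda_H(i)$ be the largest $L$ for which some
layering has $i$ disjoint edges inside each layer. The value is $0$ if there is
no such layering.
\end{definition}

Write $\nu(H)$ for the size of a largest matching. If $H$ has $k$ vertices, then
$\Lambda_H(i)\le k/i$ and $\bar\Lambda_H(i)\le\nu(H)/i$. If $H$ is connected, both
are also at most $\diam H+1$.

\begin{theorem}\label{th:pattern}
There is an absolute constant $c_0$ such that the following holds for every graph
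$H$ on $k\ge2$ vertices.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $r_i\ge c_0\Lambda_H(i)\log k$ for all $i\le k-1$, then $\rr$ counts
$C(\cdot;H)$.
\item If $r_i\ge c_0(1+\bar\Lambda_H(i))\log k$ for all
$i\le\min\{k-1,3\nu(H)\}$, then $\rr$ counts $\bar C(\cdot;H)$.
\end{enumerate}
\end{theorem}

For instance, at level $\lfloor k/2\rfloor$ radius $O(\log k)$ is enough for every
pattern. At that level a covering sequence needs radius $\Omega(k)$ for a path or
a cycle, and $\Omega(\sqrt k)$ for a square grid.

The proof cuts a graph into pieces of smaller and smaller radius. Two things
can go wrong. Distances may grow while a cut is only partly deleted, and we
prevent this by deleting each cut from the outside in. An early cut may also
remove a hub that keeps distances small later on. To prevent this, we show that
a graph with no long layering is mostly covered by balls of small total radius,
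and we keep the cuts away from these balls.

\subsection{Universal Radii for Local Functions}

A graph function is \emph{$k$-local} if it depends only on the multiset of
isomorphism types of the induced subgraphs with at most $k$ vertices. By
\cite[Theorem~2]{tlj}, the sequence $(k-1,\ldots,1)$ represents all such
functions. For $1\le i\le k-1$, put
\[
\phi_k(i)=\frac{\log(i+1)}{\log\frac{k}{k-i}}.
\]
From $\frac ik\le\log\frac k{k-i}\le\frac i{k-i}$ and $\frac k{k-i}\le i+1$ we get
\begin{equation}\label{eq:phi}
1\le\phi_k(i)\le\frac{k\log(i+1)}{i},\qquad\text{and}\qquad
\phi_k(i)\ge\frac{k\log(i+1)}{2i}\ \text{ if } i\le k/2 .
\end{equation}

\begin{theorem}\label{th:universal}
Let $k\ge2$, and suppose that $r_i\ge\min\{k-i,\,106\,\phi_k(i)\}$ for all
$i\le k-1$. Then every graph on at most $k$ vertices has an $\rr$-covering forest.
Consequently, $\rr$ counts $C(\cdot;H)$ and $\bar C(\cdot;H)$ for all $H$ on at most
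$k$ vertices, and it counts every $k$-local function.
\end{theorem}

These radii start at order $k$, have order $\log k$ in the middle of the recursion,
and are bounded by a constant on the last $k^{0.99}$ levels.

\subsection{Computational Complexity}\label{sec:cost}

The network makes one node update for each nonempty admissible tuple. Suppose
that $G$ has $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$.
Then $|W_G(x_1,\ldots,x_i)|\le\Delta^{r_i}$, so there are at most
$2n\Delta^{r_1+\cdots+r_\tau}$ updates. By \eqref{eq:phi}, the least radii allowed in
Theorem~\ref{th:universal} sum to $O(k\log^2k)$. Hence all patterns on $k$ vertices
can be counted with $n\Delta^{O(k\log^2k)}$ updates. Table~\ref{tab} compares the
guarantees with the lower bounds of the next two sections.

\begin{table}[ht]
\centering\small
\caption{Requirements of RNP-GNNs for patterns on $k$ vertices. In the third row,
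$H$ is unattributed.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
 & Covering sequences & This paper & Lower bound\\
\midrule
$r_i$, induced $H$ & up to $k-i$ & $O(\Lambda_H(i)\log k)$ & $\Lambda_H(i)/3$\\
$r_i$, all patterns & $k-i$ & $O(\phi_k(i))$ & $\Omega(\phi_k(i))$\\
Depth $\tau$, non-induced $H$ & $k-1$ & $3\nu(H)$ & $\Omega(\nu(H))$\\
Updates, all patterns & $n\Delta^{\Theta(k^2)}$ & $n\Delta^{O(k\log^2k)}$
 & $n\Delta^{\Omega(k\log^2k)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Bounds on the Radii}

We now turn to impossibility. The next theorem holds for all aggregation
functions and all embedding dimensions, and it assumes nothing about the length
or the monotonicity of $\rr$.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_1\in(0,1]$ such that the following holds for every
graph $H$ on $k\ge2$ vertices.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
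\item If $\rr$ counts $C(\cdot;H)$, then $r_i\ge\Lambda_H(i)/3$ for all $i\le k-1$.
In particular, $\tau\ge k-1$.
\item If $H$ is unattributed and $\rr$ counts $\bar C(\cdot;H)$, then
$\tau\ge c_1\nu(H)$, and $r_i\ge c_1\bar\Lambda_H(i)$ for all $i\le\tau$.
\item If $H$ is a cycle and $\rr$ counts $C(\cdot;H)$, then $r_i\ge c_1\phi_k(i)$ for
all $i\le k-1$.
\end{enumerate}
\end{theorem}

Thus a radius that is too small at one level cannot be compensated by larger
radii elsewhere or by a deeper recursion. Parts (a) and (b) match
Theorem~\ref{th:pattern} up to a factor $O(\log k)$ in the radii and a constant
factor in the depth. Part (c) matches Theorem~\ref{th:universal} up to a constant.

Both ends of the logarithmic gap for induced counts are attained. A clique is
counted with all radii equal to $1$. By part (c), a cycle needs
$r_i=\Omega(\Lambda_H(i)\log k)$ whenever $\sqrt k\le i\le k/2$.

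The complexity bound in \cite[Theorem~3]{tlj} depends on $\rr$ only through $r_1$
and $\tau$. For these two parameters there is an exact answer.

\begin{theorem}\label{th:exact}
Fix integers $\rho,\tau\ge1$, and consider the sequences of length $\tau$ with
$r_1=\rho$. One of them counts $\bar C(\cdot;H)$ if and only if each component $Q$
of each quotient of $H$ has a vertex $u$ with $\ecc_Q(u)\le\rho$ and
$\td(Q-u)\le\tau$. For connected $H$, one of them counts $C(\cdot;H)$ if and only if
$H$ has radius at most $\rho$ and at most $\tau+1$ vertices.
\end{theorem}

\section{A Lower Bound on the Number of Updates}

Large radii force many recursive calls on graphs that are locally trees. This
shows that the exponent in Section~\ref{sec:cost} has the right order.

\begin{corollary}\label{cor:cost}
Let $k$ be sufficiently large, let $\Delta\ge3$, and let $G$ be a $\Delta$-regular
graph with $n$ vertices and girth greater than $2k$. Every sequence that counts
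induced $k$-cycles makes $n\Delta^{\Omega(k\log^2k)}$ updates on $G$. The sequence
$(k-1,\ldots,1)$ makes $n\Delta^{\Theta(k^2)}$ updates on $G$.
\end{corollary}

Such graphs exist for all $k$ and $\Delta$ \cite{es}. The corollary concerns
RNP-GNNs only. An algorithm that directly enumerates connected vertex sets needs
just $n\Delta^{O(k)}$ of them.

\section{Conclusion}

The radii that recursive pooling needs for a pattern are governed by the
layerings of that pattern, and they can be exponentially smaller than a covering
sequence requires. For all patterns of a given size, the optimal radii are
$\Theta(\phi_k(i))$. We have not optimized the constants, so for small patterns
Theorems~\ref{th:forest} and~\ref{th:exact} are the useful statements. It remains
open to characterize exactly all the sequences that count a given pattern, and to
find matching bounds at every level for non-induced counts of attributed
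patterns.

\appendix

\section{Proof of Theorem \ref{th:forest}}

The second statement follows from the first and \eqref{eq:ind}. We prove the first
by induction on $|V(H)|$. Fix a forest showing that $H$ is $\rr$-coverable. A
\emph{branch} is a path in it that starts at a root.

Let $u$ have proper ancestors $a_1,\ldots,a_{i-1}$, listed from the root, and let
$\xx$ be admissible of length $i-1$. Say that $x\in W_G(\xx)$ \emph{fits} $u$ if it has
the attribute of $u$ and is adjacent to $x_j$ whenever $u$ is adjacent to $a_j$. This
depends only on $\lambda_{\xx}(x)$. Put
\[
N_u(\xx)=\sum_{x\in W_G(\xx)\text{ fitting }u}\ \prod_{v\text{ child of }u}N_v(\xx,x),
\qquad N=\prod_{u\text{ root}}N_u().
\]
By induction from the leaves, $N_u(\xx)$ is a function of $\chi_G(\xx)$. So $\rr$ counts
$N$. Every edge of $H$ has both ends on one branch. Hence $N$ is the number of
homomorphisms $f:H\to G$ that send each branch to an admissible tuple.

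These are exactly the homomorphisms that are injective on each branch. One direction
holds because admissible tuples have distinct entries. For the other, let $f$ be
injective on branches. We show by induction on the level of $u$ that
$\xx=(f(a_1),\ldots,f(a_{i-1}))$ is admissible and that $f$ maps $H_u$ into $W_G(\xx)$.
This is clear for roots. Suppose it holds for $u$, and let $y$ be a proper descendant
of $u$. Some path of length at most $r_i$ joins $u$ to $y$ in $H_u$. Its image is a walk
in $G[W_G(\xx)]$, and $f(y)\ne f(u)$. Thus $f(y)\in W_G(\xx,f(u))$, which gives the
statement for the children of $u$.

Grouping these homomorphisms by their fibers, we obtain
\[
N=\inj(H,G)+\sum_{\mathcal P}\inj(H/\mathcal P,G),
\]
where $\mathcal P$ ranges over the valid partitions that give a proper quotient and
merge no vertex with an ancestor. By induction, $\rr$ counts each term of the sum.
So it counts $\inj(H,\cdot)$, and hence $\bar C(\cdot;H)$. \qed

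\section{Proof of Theorem \ref{th:pattern}}

\subsection{Preliminaries}

The first lemma turns a sequence of cuts into an elimination forest.

\begin{lemma}\label{lem:order}
Let $V(F)=U_0\supseteq U_1\supseteq\cdots\supseteq U_m$, where $U_m$ is independent.
Suppose that each component of $F[U_j]$ has radius at most $R_j$. Then $F$ has an
elimination forest in which the vertices of $U_m$ are leaves, and each
$u\in U_{j-1}\setminus U_j$ has level at most $|V(F)\setminus U_j|$ and satisfies
\[
\ecc_{F_u}(u)\le 2R_{j-1}+2R_j+1 .
\]
\end{lemma}

\begin{proof}
List the sets $U_0\setminus U_1,\ldots,U_{m-1}\setminus U_m,U_m$ in this order. Fix a
center in each component of $F[U_{j-1}]$, and sort $U_{j-1}\setminus U_j$ by
nonincreasing distance, within the component, from its center. Build the forest by
always taking the earliest vertex of a component as its root. The ancestors of $u$
then precede $u$, which bounds its level. Also, $F_u$ is the component of $u$ in the
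graph $F'$ induced by $u$ and the later vertices. So the vertices of $U_m$ are leaves.

Let $u\in U_{j-1}\setminus U_j$ lie in the component $Q$ of $F[U_{j-1}]$, with center
$c$. Every vertex of $Q$ that is strictly closer to $c$ than $u$ belongs to $F'$. Every
$z\in V(F_u)\setminus U_j$ has $d_Q(c,z)\le d_Q(c,u)$, so a shortest path from $c$ to
$z$ in $Q$ lies in $F'$. This applies to $z=u$ too. Hence each such $z$ is within
distance $2R_{j-1}$ of $u$ in $F_u$.

Any other vertex of $F_u$ lies in a component $Q'$ of $F[U_j]$. This component is
contained in $F_u$ and has diameter at most $2R_j$. Since $F_u$ is connected and
$u\notin Q'$, it has a neighbor in $V(F_u)\setminus U_j$. The bound follows.
\end{proof}

Say that $Y\subseteq V(F)$ has \emph{extent} at most $D$ if it is a union of possibly
overlapping sets $Y_a$, its \emph{pieces}, such that each $F[Y_a]$ is connected and
$\sum_a(\diam F[Y_a]+1)\le D$. The next lemma finds a cut that avoids such a set.

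\begin{lemma}\label{lem:carve}
Let $F$ have at most $k$ vertices, and let $\epsilon\ge1/k$. Let $Y,Z$ be disjoint
vertex sets whose union meets every edge, where $Y$ has extent at most $D$. Then there
is $S\subseteq Z$ with $|Z\setminus S|\ge e^{-\epsilon}|Z|$ such that each component of
$F-S$ has radius at most
\[
2D+3+2\epsilon^{-1}\log(ek\epsilon).
\]
\end{lemma}

\begin{proof}
We use induction on $|V(F)|$. Let $B_t$ be the ball of radius $t$ about some vertex. Put
$z_t=|Z\cap B_{2t}|$ and $\Sigma_t=B_{2t+2}\setminus B_{2t}$. Take the least $t\ge0$
such that $\Sigma_t\cap Y=\emptyset$ and $z_{t+1}\le e^\epsilon z_t$. It exists because
$\Sigma_t$ is eventually empty.

At most $D$ of the sets $\Sigma_s$ meet $Y$. At each of the other indices $s<t$, say $g$
in number, the integer $z_s$ grows by at least $1$ and by a factor of at least
$e^\epsilon$. With $a=\lceil1/\epsilon\rceil$, either $g\le a$ or
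$ae^{\epsilon(g-a)}\le k$. In both cases $g\le1+\epsilon^{-1}\log(ek\epsilon)$, and
$t\le D+g$.

Put $S'=Z\cap\Sigma_t$. The set $\Sigma_t\setminus S'$ misses $Y\cup Z$, so it is
independent. Therefore $Q=B_{2t+1}\setminus S'$ is a component of $F-S'$. Its radius is
at most $2t+1$, which is within the claimed bound. The set $Q\cup S'$ contains $z_{t+1}$
vertices of $Z$, and $z_t\ge e^{-\epsilon}z_{t+1}$ of them are in $Q$. Each piece of $Y$
misses $S'$, so it is either contained in $Q$ or disjoint from $Q\cup S'$. Apply the
induction hypothesis to $F-(Q\cup S')$, and add $S'$ to the resulting set.
\end{proof}

We treat the two parts of the theorem together. A \emph{cell} is a vertex in part (a)
and an edge in part (b). For the rest of this appendix, $\Lambda$ stands for
$\bar\Lambda$ in part (b). The function $\Lambda_F$ is nonincreasing, and merging
consecutive layers shows that, for all positive integers $a$ and $i$,
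\begin{equation}\label{eq:merge}
\Lambda_F(ai)\ge\lfloor\Lambda_F(i)/a\rfloor .
\end{equation}
Moreover, summing over the components $Q$ of $F$ that contain a cell,
\begin{equation}\label{eq:diam}
\sum_Q(\diam Q+1)\le3\Lambda_F(1).
\end{equation}
To see this, layer $Q$ by distance from a vertex of maximum eccentricity. In part (b),
merge these layers in pairs, with one triple if needed. This gives at least
$(\diam Q+1)/3$ layers, each containing a cell. Concatenate these layerings, and put
the components with no cell into the first layer.

An \emph{ultrametric} is a metric with
$\delta(x,z)\le\max\{\delta(x,y),\delta(y,z)\}$. We use the following result
\cite[Theorem~1.1]{mn}: for $0<\epsilon<1$, every $n$-point metric space with metric $d$
has a subset of at least $n^{1-\epsilon}$ points that carries an ultrametric $\delta$
with $d\le\delta\le(128/\epsilon)d$.

\begin{lemma}\label{lem:structure}
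Let $F$ have at most $k$ vertices, where $k\ge2$. Let $i,L$ be positive integers with
$\Lambda_F(i)\le L$. Then there are vertex sets $Y,Z$ whose union meets every cell, such
that $|Z|\le8iL$ and $Y$ has extent $O(L\log k)$.
\end{lemma}

\begin{proof}
Put $\alpha=\lceil128\log_2(2k)\rceil$. If $i<4\alpha$, let $Y$ be the union of the
components that contain a cell, and let $Z=\emptyset$. By \eqref{eq:merge} and
\eqref{eq:diam}, the extent of $Y$ is at most $3i(L+1)\le24\alpha L$.

Now let $i\ge4\alpha$, and put $\beta=\lfloor i/(4\alpha)\rfloor\ge i/(8\alpha)$. Let
$B(x,\rho)$ denote the closed balls of the metric $d=\min\{d_F,k\}$. Fix one vertex of
each cell as its \emph{anchor}. Choose a maximal family of disjoint cells whose set $P$
of anchors satisfies
\begin{equation}\label{eq:growth}
|P\cap B(x,\rho)|\le\beta(\rho+1)\qquad
\text{for all $x\in V(F)$ and all integers $\rho\ge0$.}
\end{equation}
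Let $Z$ be the union of these cells.

\emph{The size of $Z$.} Suppose that $|P|\ge2i(L+1)$. The Mendel--Naor theorem with
$\epsilon=1/\log_2(2k)$ keeps at least half of $P$. So some $i(L+1)$ anchors carry an
ultrametric $\delta$ with $d\le\delta\le\alpha d$. Any two $\delta$-balls are nested or
disjoint. Hence we can number these anchors $p_0,p_1,\ldots$ so that each $\delta$-ball
is an interval.

Let $a<b$, and let $x$ and $y$ lie in the cells of $p_a$ and $p_b$. Then $x\ne y$, so
$d(p_a,p_b)\le d(x,y)+2\le3d(x,y)$. All of $p_a,\ldots,p_b$ are within $\delta$-distance
$\delta(p_a,p_b)$ of $p_a$, so they lie in $B(p_a,3\alpha d(x,y))$. By \eqref{eq:growth},
\[
b-a\le\beta\big(3\alpha\,d(x,y)+1\big)\le i\,d(x,y).
\]
Define $f=\lfloor a/i\rfloor$ on the cell of $p_a$. The last inequality shows that
$|f(x)-f(y)|\le d(x,y)$ wherever $f$ is defined. Therefore
$y\mapsto\min\{L,\min_x(f(x)+d(x,y))\}$ extends $f$ to $V(F)$ and changes by at most $1$
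along each edge. Its level sets form a layering with $L+1$ layers, each containing $i$
disjoint cells. This contradicts $\Lambda_F(i)\le L$. So $|P|\le4iL$ and $|Z|\le8iL$.

\emph{The set $Y$.} Call $B(x,\rho)$ \emph{tight} if equality holds in \eqref{eq:growth}.
A tight ball has $\rho<k$, so it is also a ball of $d_F$. By maximality, each cell that
misses $Z$ has its anchor in a tight ball. Go through the tight balls in order of
nonincreasing radius, and keep a ball if it is disjoint from those already kept. Call
the kept balls $B(x_a,\rho_a)$. Each tight ball meets a kept ball of at least its own
radius. So the $d_F$-balls of radius $3\rho_a$ about the points $x_a$ cover all tight
balls. Let $Y$ be their union. Its extent is at most
\[
\sum_a(6\rho_a+1)\le6|P|/\beta\le192\,\alpha L. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:pattern}}

Let $\nu$ be the largest number of disjoint cells in $H$. If $\nu=0$, then we are in
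part (b) and all quotients are edgeless, so Theorem~\ref{th:forest} applies. Assume that
$\nu\ge1$.

In part (a), let $F$ be any quotient of an extension of $H$. In part (b), let $F$ be any
quotient of $H$. By Theorem~\ref{th:forest}, it suffices to find an $\rr$-covering forest
of $F$. A layering of $F$ pulls back to a layering of $H$, and disjoint cells lift to
disjoint cells. Hence $\Lambda_F\le\Lambda_H$.

\medskip\noindent\textbf{Scales.}
Put $i_0=1$ and $L_j=\Lambda_H(i_j)$. While $L_j>0$, let $i_{j+1}$ be the least $i$ with
$\Lambda_H(i)<L_j/4$. This ends with $L_m=0$ and $i_m=\nu+1$ for some $m\ge1$. In
particular $L_{m-1}\le4\Lambda_H(\nu)=4$. For $1\le j<m$ we have $L_{j-1}>4L_j\ge4$. Then
\eqref{eq:merge} gives $\Lambda_H(2i_{j-1})\ge L_{j-1}/4$, and so $i_j>2i_{j-1}$.

For $1\le j<m$, apply Lemma~\ref{lem:structure} to $F$ with $(i_j,L_j)$ to get sets
$Y_j,Z_j$. Since the $L_j$ decrease geometrically, the set
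$Y_j^*=Y_j\cup\cdots\cup Y_{m-1}$ has extent $O(L_j\log k)$.

\medskip\noindent\textbf{Cuts.}
Let $U_0=V(F)$. By \eqref{eq:diam}, its components have radius at most $R_0=3L_0$. Let
$1\le j<m$, and suppose that $Y_j^*\subseteq U_{j-1}$. Apply Lemma~\ref{lem:carve} to
$F[U_{j-1}]$, with $32k$ in place of $k$ and with
\[
Y=Y_j^*,\qquad Z=(Z_j\cap U_{j-1})\setminus Y_j^*,\qquad\epsilon=1/(32L_j).
\]
The pieces of $Y_j^*$ induce the same graphs in $F[U_{j-1}]$ as in $F$, so the bound on
the extent still holds. We get a set $S_j$ with $|S_j|\le\epsilon|Z|\le i_j/4$. Put
$U_j=U_{j-1}\setminus S_j$. This set contains $Y_j^*$, so the construction can continue.
The components of $F[U_j]$ have radius at most $R_j=O(L_j\log k)$, and
\[
|V(F)\setminus U_j|\le(i_1+\cdots+i_j)/4\le i_j/2 .
\]
Finally, obtain $U_m$ from $U_{m-1}$ by removing the vertices of a maximal family of
disjoint cells of $F$. This removes at most $2\nu$ vertices and leaves an independent
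set, so we may take $R_m=0$.

\medskip\noindent\textbf{The forest.}
Take the forest of Lemma~\ref{lem:order}. Leaves have eccentricity $0$ in their subtrees.
Let $u$ be a non-leaf of level $i$. Then $i\le k-1$ and
$i\le|V(F)\setminus U_m|\le3\nu$. Also $u\in U_{j-1}\setminus U_j$ for some $j$, and
$\ecc_{F_u}(u)=O(L_{j-1}\log k)$. If $j<m$, then $i<i_j$, so
$L_{j-1}\le4\Lambda_H(i)$. If $j=m$, then $L_{j-1}\le4$. In both cases
\[
\ecc_{F_u}(u)=O\big((1+\Lambda_H(i))\log k\big).
\]
In part (a) we also have $\Lambda_H(i)\ge1$. So the forest is $\rr$-covering if $c_0$ is
a large enough constant. \qed

\section{Proof of Theorem \ref{th:universal}}

Let $F$ have at most $k$ vertices. Choose $m\ge1$ with $2^{m+1}\ge k\log k$, and put
$U_0=V(F)$ and $U_m=\emptyset$. For $1\le j<m$, apply Lemma~\ref{lem:carve} to
$F[U_{j-1}]$ with $Y=\emptyset$, $Z=U_{j-1}$ and $\epsilon=2^j/k$, and let $U_j$ be the
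set that remains. For all $0\le j\le m$, the components of $F[U_j]$ have radius at most
\[
R_j=3+2k(j+1)/2^j,
\]
and this sequence is nonincreasing. For $j<m$ we have $|U_j|\ge|V(F)|e^{-2^{j+1}/k}$, so
$|V(F)\setminus U_j|\le k(1-e^{-2^{j+1}/k})$.

Take the forest of Lemma~\ref{lem:order}, and let $u\in U_{j-1}\setminus U_j$ be a
non-leaf of level $i\le k-1$. Put $t=k\log\frac k{k-i}$. Then $t\le2^{j+1}$. For $j<m$
this follows from $i\le|V(F)\setminus U_j|$, and for $j=m$ from $t\le k\log k$. Also
$t\le ki/(k-i)\le i(i+1)$, so $1+t\le(i+1)^2$. Since $\log_2(1+x)/x$ is decreasing,
\[
\ecc_{F_u}(u)\le4R_{j-1}+1=13+\frac{32kj}{2^{j+1}}
\le13+\frac{32k\log_2(1+t)}{t}\le13+\frac{64}{\log2}\,\phi_k(i)\le106\,\phi_k(i).
\]
As $F_u$ has at most $k-i+1$ vertices, we also have $\ecc_{F_u}(u)\le k-i$. So the forest
is $\rr$-covering. Theorem~\ref{th:forest} now gives all the counts, and the induced
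counts determine every $k$-local function. \qed

\section{Proof of Theorem \ref{th:lower}}

\subsection{Preliminaries}

Consider the following game on a graph $F$. A robber chooses a vertex $w_0$. In round
$i=1,2,\ldots$, a cop names a vertex $u_i$, possibly one named before. The robber then
moves from $w_{i-1}$ to a vertex $w_i\ne u_i$ along a path, possibly of length zero, in
$F-\{u_1,\ldots,u_{i-1}\}$. If he has no such move, he loses. If $d_F(u_i,w_i)>r_i$, he
\emph{escapes} and the game ends. Since $r_{\tau+1}=0$, there are at most $\tau+1$ rounds.

\begin{lemma}\label{lem:game}
If $\rr$ counts a finite combination $p=\sum_Ja_J\hom(J,\cdot)$, then the robber has no
escaping strategy on any graph in the support of $p$.
\end{lemma}

\begin{proof}
Suppose that he has one on $F$, starting at $w_0$. We show that $a_F=0$.

\emph{The graphs.} Let $E(u)$ be the set of edges at $u$. For $b\in\mathbb F_2^{V(F)}$,
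let $F^b$ have the vertices $(u,\sigma)$ with $\sigma\in\mathbb F_2^{E(u)}$ and
$\sum_e\sigma_e=b_u$. Such a vertex has attribute $X_u$. Join $(u,\sigma)$ to
$(v,\sigma')$ if $uv\in E(F)$ and $\sigma_{uv}=\sigma'_{uv}$. A superscript $w\in V(F)$
stands for the indicator vector of $w$.

Fix a graph $K$ and an integer $q\ge0$. The product $F^b\times K$ consists of the pairs
of vertices with equal attributes, and two pairs are adjacent when they are adjacent in
both coordinates. It satisfies $\hom(J,F^b\times K)=\hom(J,F^b)\hom(J,K)$. Let $\pi$ be
its projection to $V(F)$. Form $\Gamma^b$ by adding, for each $u\in V(F)$, a set of $q$
\emph{relays} $z$ with $\pi(z)=u$ and attribute $X_u$. Join each relay $z$ to every other
vertex $y$, relay or not, with $d_F(\pi(z),\pi(y))\le1$. Two properties are immediate.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The graphs $\Gamma^0$ and $\Gamma^w$ are identical outside $\pi^{-1}(w)$.
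\item Given a path from $w$ to $w'$ in $F$, flipping the coordinates $\sigma_e$ for its
edges $e$ is an isomorphism between $\Gamma^w$ and $\Gamma^{w'}$. It preserves $\pi$ and
fixes every vertex whose projection is not on the path.
\end{enumerate}

\emph{The relays control the neighborhoods.} Let $q\ge\tau+1$. Let
$\xx=(x_1,\ldots,x_i)$ be admissible in $\Gamma^b$, with $i\le\tau$, and write
$u_j=\pi(x_j)$. Put $U_0=V(F)$, and let $U_j$ be the ball of radius $r_j$ about $u_j$ in
$F[U_{j-1}]$. We claim that
\begin{equation}\label{eq:W}
W_{\Gamma^b}(\xx)=\big\{y\in\pi^{-1}(U_i)\setminus\{x_1,\ldots,x_i\}:\
y\text{ is adjacent to $x_j$ for all $j\le i$ with $r_j=1$}\big\}.
\end{equation}
This is clear for $i=0$. Assume it for $W'=W_{\Gamma^b}(x_1,\ldots,x_{i-1})$. The ends of
an edge project to equal or adjacent vertices. This gives the inclusion $\subseteq$ in
\eqref{eq:W}, and equality when $r_i=1$.

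Let $r_i\ge2$, and let $y\in W'\setminus\{x_i\}$ have $\pi(y)\in U_i$. If $j<i$ and
$r_j=1$, then $U_{i-1}$ lies in the closed neighborhood of $u_j$. So $W'$ contains every
relay over $U_{i-1}$ that is not in $\xx$, and there is such a relay over each vertex of
$U_{i-1}$. If $\pi(y)$ is equal or adjacent to $u_i$, such a relay over $u_i$ is adjacent
to $x_i$ and equal or adjacent to $y$. Otherwise, lift the inner vertices of a shortest
path from $u_i$ to $\pi(y)$ in $F[U_{i-1}]$ to such relays. In both cases $y$ is within
distance $r_i$ of $x_i$ in $\Gamma^b[W']$. This proves \eqref{eq:W}.

Now let $\xx$ be a tuple of length at most $\tau+1$ that avoids $\pi^{-1}(w)$. By (i) and
\eqref{eq:W}, it is admissible in $\Gamma^0$ if and only if it is admissible in
$\Gamma^w$. In that case its two sets $W(\xx)$ agree outside $\pi^{-1}(w)$, and so do the
labels.

\emph{The network cannot separate the graphs.} Let $\xx=(x_1,\ldots,x_i)$ be admissible in
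$\Gamma^0$. Suppose that the robber's strategy, played against
$\pi(x_1),\ldots,\pi(x_i)$, leaves him at $w$ after round $i$. We show by downward
induction on $i$ that $\chi_{\Gamma^0}(\xx)=\chi_{\Gamma^w}(\xx)$.

If he escapes in round $i$, then both sets $W(\xx)$ miss $\pi^{-1}(w)$. They induce the
same labeled graph, which determines $\chi(\xx)$. This covers $i=\tau+1$.

Otherwise, fix $u\in V(F)$ and let $w'\ne u$ be his answer to $u$. The set
$W(\xx)\cap\pi^{-1}(u)$ and its labels are the same in $\Gamma^0$ and $\Gamma^{w'}$. By
induction, each $x$ in this set has $\chi_{\Gamma^0}(\xx,x)=\chi_{\Gamma^{w'}}(\xx,x)$. So
$\pi^{-1}(u)$ contributes the same multiset to $\chi_{\Gamma^0}(\xx)$ and to
$\chi_{\Gamma^{w'}}(\xx)$. The isomorphism (ii) along the robber's path fixes $\xx$ and
preserves $\pi$. So $\pi^{-1}(u)$ contributes this multiset to $\chi_{\Gamma^w}(\xx)$ as
well. Taking the union over $u$ completes the induction.

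\emph{Removing the relays.} The case $i=0$ gives $p(\Gamma^0)=p(\Gamma^{w_0})$ for all
$q\ge\tau+1$. The relays over one vertex are interchangeable. Hence
$\inj(J,\Gamma^b)$ is, for all $q\ge0$, a fixed sum of products of falling factorials of
$q$. As $p$ is a combination of functions $\inj(J,\cdot)$, both $p(\Gamma^0)$ and
$p(\Gamma^{w_0})$ are polynomials in $q$. They therefore agree at $q=0$, that is,
\[
\sum_Ja_J\big(\hom(J,F^0)-\hom(J,F^{w_0})\big)\hom(J,K)=0\qquad\text{for every }K.
\]
Linear independence gives $a_F\big(\hom(F,F^0)-\hom(F,F^{w_0})\big)=0$.

The last factor is positive, by the following argument from \cite{roberson}. The lifts to
$F^b$ of a given homomorphism $F\to F$ are the solutions of a linear system over
$\mathbb F_2$. Only its right-hand side depends on $b$, and it is homogeneous for $b=0$.
So there are at least as many lifts to $F^0$ as to $F^{w_0}$. The identity lifts to $F^0$.
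It does not lift to $F^{w_0}$, because adding all its parity equations counts each edge
twice and gives $0=1$. Hence $a_F=0$.
\end{proof}

A \emph{model} of a graph $M$ in $F$ is a family $(A_x)_{x\in V(M)}$ of disjoint nonempty
connected vertex sets such that an edge of $F$ joins $A_x$ to $A_y$ whenever
$xy\in E(M)$. The \emph{spread} of a vertex set is the largest distance between two of its
members, measured in the whole graph.

\begin{lemma}\label{lem:expander}
There is an integer $\kappa\ge1$ such that, for all integers $1\le m<N$, some connected
graph $M_{N,m}$ on $N$ vertices has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Each closed neighborhood has at most $(2N/m)^\kappa$ vertices. Hence each set of at
least $m/3$ vertices has spread at least $\log(m/3)/(\kappa\log(2N/m))$.
\item Suppose that $F$ contains a model of $M_{N,m}$ in which each union of at least $m/3$
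of the sets $A_x$ has spread at least $s$. If the robber has no escaping strategy on $F$,
then $r_{N-m}\ge\max\{1,s/2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
There is $\eta>0$ such that, for each $N$, some $N$-vertex graph of maximum degree at most
$4$ has the following property: each set $A$ of at most $N/2$ vertices has at least
$\eta|A|$ neighbors outside $A$. For large $N$ a random $4$-regular graph works
\cite{bollobas}, and for bounded $N$ a path does. Put
$t=\lceil\log(2N/m)/\log(1+\eta)\rceil$. In this graph, more than $N/2$ vertices are within
distance $t$ of any set of size at least $m/3$. Let $M=M_{N,m}$ join the pairs of distinct
vertices at distance at most $2t$. Its closed neighborhoods have at most $5^{2t}$ vertices,
which gives (i). Moreover, any two disjoint sets of size at least $m/3$ are joined by an
edge of $M$.

If $|S|\le N-m$, then $M-S$ has exactly one component $Q(S)$ of size at least $m/3$. There
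cannot be two. If there were none, some union of components would have size in
$[m/3,2m/3)$, and the other components would together have size at least $m/3$, which is
again impossible. By uniqueness, $S\subseteq S'$ implies $Q(S')\subseteq Q(S)$ whenever
$|S'|\le N-m$.

Let $S_j$ be the set of $x$ such that $A_x$ contains one of $u_1,\ldots,u_j$. For
$0\le j\le N-m$, put $T_j=\bigcup_{x\in Q(S_j)}A_x$. The set $T_j$ is connected and avoids
$u_1,\ldots,u_j$, and $T_j\subseteq T_{j-1}$. So the robber can start in $T_0$ and move in
round $j$ to any vertex of $T_j$. In round $i=N-m$, some vertex of $T_i$ is at distance at
least $\max\{1,s/2\}$ from $u_i$. This proves (ii).
\end{proof}

Put $\mu=4^\kappa+1$. The graph $M_{2i,i}$ has at most $\mu i$ vertices and edges in total.

\subsection{Proof of Theorem \ref{th:lower}}

By Lemma~\ref{lem:game}, the robber has no escaping strategy on any extension of $H$ in
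parts (a) and (c), or on any quotient of $H$ in part (b).

\medskip\noindent\textbf{Part (a).}
On the complete extension of $H$, the robber can survive $k-1$ rounds. So $r_i\ge1$ for
$i\le k-1$. It remains to consider $L=\Lambda_H(i)\ge2$. Take a layering that attains $L$,
and add all edges inside layers and between consecutive layers. Deleting fewer than $i$
vertices leaves each layer nonempty, and hence leaves the graph connected. So the robber
can survive $i-1$ rounds and then reach any layer in round $i$. One of the two end layers
is at distance at least $\lfloor L/2\rfloor$ from $u_i$. Therefore
$r_i\ge\lfloor L/2\rfloor\ge L/3$.

\medskip\noindent\textbf{Part (b).}
We first show that
\begin{equation}\label{eq:b}
r_i\ge\bar\Lambda_H(\mu i)/5\qquad\text{for all }i\ge1.
\end{equation}
Let $L=\bar\Lambda_H(\mu i)\ge1$, take a layering that attains it, and let $M=M_{2i,i}$.
For each $x\in V(M)$ and each $t\le L$, choose an edge $a_{t,x}b_{t,x}$ inside layer $t$.
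For each $e=xy\in E(M)$, choose an edge $c_{e,x}c_{e,y}$ inside layer $1$. All these edges
can be taken disjoint. To $x$ assign the \emph{groups}
\[
\{a_{1,x}\}\cup\{c_{e,x}:e\ni x\},\qquad\{b_{t,x},a_{t+1,x}\}\ \ (1\le t<L),\qquad
\{b_{L,x}\}.
\]
All groups are pairwise disjoint. Split each group into as few independent sets of $H$ as
possible, and merge each of these sets into one vertex. Since $H$ is unattributed, the
result is a quotient $F$. By minimality, each group becomes a clique of $F$.

Let $A_x$ be the image of the groups assigned to $x$. The chosen edges make $(A_x)$ a model
of $M$. Give each vertex of $F$ the least layer index of its members. Each class lies
within two consecutive layers, so this index changes by at most $2$ along an edge. The
images of $a_{1,x}$ and $b_{L,x}$ have indices $1$ and $L$. Thus each $A_x$ has spread at
least $(L-1)/2$. Lemma~\ref{lem:expander} gives $r_i\ge\max\{1,(L-1)/4\}\ge L/5$, which is
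\eqref{eq:b}.

For $i=\tau+1$, \eqref{eq:b} gives $\bar\Lambda_H(\mu(\tau+1))=0$, so
$\nu(H)<\mu(\tau+1)\le2\mu\tau$. For $i\le\tau$, \eqref{eq:merge} and \eqref{eq:b} give
$\bar\Lambda_H(i)\le\mu(\bar\Lambda_H(\mu i)+1)\le6\mu r_i$.

\medskip\noindent\textbf{Part (c).}
The \emph{cube} of a graph joins all pairs of distinct vertices at distance at most $3$.
The cube of a connected graph on at least three vertices has a Hamiltonian cycle
\cite{karaganis}. So if $F_0$ is connected and has $k$ vertices, then its cube, with
suitable attributes, is an extension of $H$. A model in $F_0$ is also a model in the cube,
and distances shrink by a factor of at most $3$. We consider three ranges of $i$.

\emph{Case $i<10$.} Layering the cycle by distance from a vertex gives
$\Lambda_H(1)\ge k/2$. By part (a) and \eqref{eq:merge}, $r_i=\Omega(k)$. By
\eqref{eq:phi}, $\phi_k(i)\le k$.

\emph{Case $10\le i\le k/\mu$.} Put $\ell=\lfloor k/(\mu i)\rfloor\ge k/(2\mu i)$. Replace
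each edge of $M_{2i,i}$ by a path of length $\ell$. This uses at most $\ell\mu i\le k$
vertices. Attach leaves to get a graph $F_0$ with exactly $k$ vertices. Assigning the inner
vertices of each path to one of its ends gives a model of $M_{2i,i}$, and the distances
between the original vertices have been multiplied by $\ell$. Since $(i/3)^2\ge i+1$,
Lemma~\ref{lem:expander} applied to the cube of $F_0$ gives
\[
r_i\ge\frac{\ell\log(i/3)}{6\kappa\log4}
=\Omega\Big(\frac{k\log(i+1)}{i}\Big)=\Omega(\phi_k(i)).
\]

\emph{Case $i>k/\mu$.} Put $m=k-i$ and $F_0=M_{k,m}$, with the model made of single
vertices. Lemma~\ref{lem:expander} applied to the cube gives
$\log(m/3)\le6\kappa r_i\log(2k/m)$. Hence
\[
\log(i+1)\le\log k=\log(m/3)+\log(3k/m)\le(6\kappa r_i+2)\log(2k/m).
\]
Since $\log(k/m)\ge i/k>1/\mu$, we have $\log(2k/m)\le(\mu+1)\log(k/m)$. So
$\phi_k(i)\le(6\kappa r_i+2)(\mu+1)$, which is $O(r_i)$ because $r_i\ge1$. \qed

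\section{Proof of Theorem \ref{th:exact}}

Let $k=|V(H)|$, and suppose that the condition on the quotients holds. In each component
$Q$, place an elimination forest of $Q-u$ with at most $\tau$ levels below $u$. This is a
covering forest for the sequence $(\rho,k,\ldots,k)$ of length $\tau$. So
Theorem~\ref{th:forest} applies.

Conversely, suppose that a component $Q$ of some quotient violates the condition. Let $\rr$
have length $\tau$ and $r_1=\rho$. The robber starts in $Q$. If $u_1\notin Q$ or
$\ecc_Q(u_1)>\rho$, he escapes in the first round. Otherwise $\td(Q-u_1)\ge\tau+1$.
Deleting a vertex lowers the treedepth by at most one, and the treedepth of a graph is
attained on a component. So he can arrange to be, after each round $j\le\tau+1$, in a
component of $Q-\{u_1,\ldots,u_j\}$ of treedepth at least $\tau+2-j$. He then escapes by
round $\tau+1$. By Lemma~\ref{lem:game}, $\rr$ does not count $\bar C(\cdot;H)$.

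Now let $H$ be connected. If it has radius at most $\rho$ and at most $\tau+1$ vertices,
then so does every quotient of every extension. The first paragraph and
Theorem~\ref{th:forest} show that $(\rho,k,\ldots,k)$ counts $C(\cdot;H)$. Conversely,
$\tau\ge k-1$ is necessary by Theorem~\ref{th:lower}(a). If the radius of $H$ exceeds
$\rho$, the robber escapes on $H$ in the first round, and Lemma~\ref{lem:game} applies.
\qed

\section{Proof of Corollary \ref{cor:cost}}

Let $s\le k$, and let $k\ge h_1\ge\cdots\ge h_s\ge\log_2(2k)$ be integers with
$2h_i\le r_i$. Given $x_1\in V(G)$, fix a vertex $c$ at distance $h_1$ from it. Choose
further distinct vertices $x_2,\ldots,x_s$ with $d_G(c,x_i)=h_i$. By the girth assumption,
there are at least $(\Delta-1)^{h_i}-k\ge(\Delta-1)^{h_i-1}$ choices for $x_i$.

Each such tuple is admissible. Indeed, let $B_i$ be the ball of radius $h_i$ about $c$,
with $x_1,\ldots,x_{i-1}$ removed. No vertex at distance less than $h_i$ from $c$ has been
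removed, so $G[B_i]$ has diameter at most $2h_i\le r_i$. Since $x_i\in B_i$ and
$B_{i+1}\subseteq B_i\setminus\{x_i\}$, induction gives
$B_i\subseteq W_G(x_1,\ldots,x_{i-1})$. The number of updates is therefore at least
\[
n(\Delta-1)^{\sum_{i=2}^s(h_i-1)} .
\]

If $\rr$ counts induced $k$-cycles and $k$ is large, then by Theorem~\ref{th:lower}(c) and
\eqref{eq:phi} we may take $s=\lfloor\sqrt k\rfloor$ and
$h_i=\lfloor c_1k\log(i+1)/(4i)\rfloor$. The exponent is then $\Omega(k\log^2k)$. For
$\rr=(k-1,\ldots,1)$ we may take $s=\lfloor k/2\rfloor$ and $h_i=\lfloor k/4\rfloor$. The
exponent is then $\Omega(k^2)$, and Section~\ref{sec:cost} gives the matching upper bound.
Since $\Delta-1\ge\sqrt\Delta$, both claims follow. \qed

\end{document}
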